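# Conformal Prediction without Mixing: Conditional Validity and Instance-Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods with approximate conditional validity usually require exact draws from a conditional model that is close to the truth in total variation. Energy-based, masked and score-based models often provide only a Markov kernel, which is locally accurate and may never mix. We study the prediction sets obtained by ranking each candidate response along a path of this kernel, as in the serial test of Besag and Clifford. Their conditional coverage error is controlled by the excess score-matching or pseudo-likelihood loss, and can vanish while the total variation error tends to one.

Our main theorem is that these sets are instance-optimal. Take any reversible sampler and any valid method that calls it $T$ times along a prescribed tree, even one designed for that particular model. With $O(T\log\Delta)$ calls, where $\Delta$ is the range of the energy, and a fixed but arbitrarily small slack in the level, the path sets have no larger expected volume. The logarithm cannot be removed. No mixing or smoothness is assumed. The result is also a Neyman–Pearson lemma for Markov chain Monte Carlo significance tests.

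## 1 Introduction

Split conformal prediction turns a score and $n$ calibration pairs $(X_k,Y_k)$ into a set $\mathcal C_\alpha(x)$ with *marginal validity*, $\mathbb P(Y_{n+1}\in\mathcal C_\alpha(X_{n+1}))\ge1-\alpha$ (Vovk et al., 2005). Applications usually call for *conditional validity*:

$$\mathbb P\big(Y_{n+1}\in\mathcal C_\alpha(x)\mid X_{n+1}=x\big)\ge 1-\alpha. \tag{1}$$

Informative sets cannot satisfy (1) for all distributions (Vovk, 2012; Lei and Wasserman, 2014). The CP² framework of Plassier et al. (2025) approximates it using a model $\Pi_x$ of the conditional law $P_x=\mathrm P_{Y\mid X=x}$, with an error governed by $\mathrm d_{\rm TV}(P_x,\Pi_x)$. The natural target is the highest predictive density (HPD) region of $\Pi_x$. Those authors point out that this region is hard to determine even when the density is known, and that multivariate responses call for Monte Carlo.

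Two obstacles then appear. A Markov chain for a multimodal $\Pi_x$ may need exponential time to mix. Moreover, score matching and pseudo-likelihood, the usual ways to train unnormalized models, barely see the weights of separated modes, so they do not control total variation (Koehler et al., 2023).

The HPD volume itself is out of reach in general, since a few calls cannot distinguish a flat density from one with a narrow hidden well. We therefore ask for the smallest conditionally valid sets that a given number of sampler calls can deliver.

**Related work.** Conformal sets built from densities or generators are studied by Izbicki et al. (2022), Wang et al. (2023) and Plassier et al. (2025). Laplante (2026) bounds the conditional coverage error by Kolmogorov distances between score distributions. Ohn (2026) obtains minimax rates for conformal HPD sets under Hölder smoothness, and Gao et al. (2025) compete in volume with unions of balls in high dimension. These works do not treat samplers that fail to mix.

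Besag and Clifford (1989) introduced serial and parallel tests that are exact for every reversible chain. Variants appear in Chikina et al. (2017), Berrett et al. (2020), Barber and Janson (2022) and Dombowsky et al. (2026); see Howes (2023) for a survey. Our sets invert the serial test, and we claim no novelty for that test.

Optimality of rank procedures is classical for exchangeable samples (Lehmann and Stein, 1949; see Tibshirani et al., 2026, for conformal prediction). That theory fixes the sample and optimizes the decision rule. We know of no earlier result that optimizes over both the sampling design and the decision rule for an arbitrary reversible chain. The local error below is a form of the rate function of Donsker and Varadhan (1975), and is related to the locally stationary distributions of Liu et al. (2024).

Our **contributions** are as follows.

- We calibrate path ranks to obtain marginally valid sets whose conditional coverage depends on a local error of the sampler. The bound also recovers the total variation guarantee; see Section 2 and Theorem 3.2.
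- We prove that, on every instance, these sets match the volume of every valid sampling scheme, at a logarithmic overhead in calls. We also prove that this overhead is necessary; see Theorems 3.3 and 3.4.
- We compare them with all locally robust sets, however computed, and derive guarantees for masked, score-based and multimodal models; see Theorem 3.5 and Section 4.

## 2 The path-rank framework

The response space $\mathcal Y$ is standard Borel. The pairs $(X_k,Y_k)$, $k\le n+1$, are i.i.d. All fitted objects come from independent training data and are treated as fixed. We write $\mu(f)=\int f\,\mathrm d\mu$. A kernel $K$ is *$P$-reversible* if $P(\mathrm dy)K(y,\mathrm dy')$ is symmetric. The construction has three ingredients.

**1. A sampler.** For each $x$ we can draw from a Markov kernel $K_x(y,\cdot)$. One draw is a *call*.

*Example 2.1.* An implicit conditional generator is the case $K_x(y,\cdot)=\Pi_x$.

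*Example 2.2.* A Metropolis or Gibbs step requires only an unnormalized density. A masked model redraws one coordinate given the others. A learned score defines a Langevin step.

**2. A score.** A measurable $S_x:\mathcal Y\to\mathbb R$ orders the responses, with small values more plausible. For an energy-based model it is the energy.

**3. A path through the candidate.** Fix $M\ge1$. Draw $I$ uniformly from $\{0,\dots,M\}$ and $U$ uniformly from $(0,1)$. Put $W_I=y$, and run two independent $K_x$-chains from $y$ to fill in $W_{I-1},\dots,W_0$ and $W_{I+1},\dots,W_M$. The auxiliary variable $z$ collects $I$, $U$ and the seeds of the $M$ calls. The *path rank* is

$$\lambda_{x,y,z}=\frac{\#\{i:S_x(W_i)<S_x(y)\}+U\,\#\{i:S_x(W_i)=S_x(y)\}}{M+1}. \tag{2}$$

> **Algorithm 1: Path-rank conformal prediction**
>
> **Input:** calibration data, level $\alpha$, sampler $K$, score $S$, path length $M$.
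>
> 1. Compute $\lambda_{X_k,Y_k,Z_k}$ for $k\le n$, with independent $Z_k$.
> 2. Let $Q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of these values and the number $1$.
> 3. For a new input $x$, draw $Z_{n+1}$.
>
> **Output:** $\mathcal C_\alpha(x)=\{y:\lambda_{x,y,Z_{n+1}}\le Q\}$.

Deciding membership takes $M$ calls and $M+1$ score evaluations. Coverage needs no further assumption. For statements about size we fix $x$, drop it from the notation, and use the following.

**H1.** $K$ is $\Pi$-reversible for a probability measure $\Pi$.

**H2.** $\Pi$ has a density $\pi$ with respect to a finite volume measure $\nu$, with $\log(\sup\pi/\inf\pi)\le\Delta$. The score is $-\log\pi$ up to an additive constant.

Let $\phi_{M,\alpha}(y)=\mathbb P(\lambda_{x,y,Z}\le1-\alpha)$. The expected volume of the set with threshold $1-\alpha$ is $\nu(\phi_{M,\alpha})$.

## 3 Theoretical Guarantees

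### Coverage

**Theorem 3.1.** For every sampler and score,

$$1-\alpha\le\mathbb P(Y_{n+1}\in\mathcal C_\alpha(X_{n+1}))\le1-\alpha+(n+1)^{-1}.$$

Define the *local error* of a kernel $K$ at a law $P$ by

$$\mathcal D(P,K)=\inf\Big\{\int \mathrm{KL}\big(K'(y,\cdot)\,\|\,K(y,\cdot)\big)\,P(\mathrm dy):\ K'\text{ is }P\text{-reversible}\Big\}.$$

**Theorem 3.2.** Let $\varepsilon$ be a measurable function with

$$\varepsilon(x)\ge\inf_{P'}\Big\{\mathrm d_{\rm TV}(P_x,P')+\sqrt{M\,\mathcal D(P',K_x)/2}\Big\},$$

and let $\bar\varepsilon=\mathbb E\,\varepsilon(X)$. For every $x$,

$$\big|\mathbb P(Y_{n+1}\in\mathcal C_\alpha(x)\mid X_{n+1}=x)-(1-\alpha)\big|\le\varepsilon(x)+\bar\varepsilon+(n+1)^{-1}.$$

Moreover, $Q\le1-\alpha+\bar\varepsilon+2/n+\sqrt{\log(1/\beta)/(2n)}$ with probability at least $1-\beta$.

Both proofs use standard arguments and are in Appendix A.1. Under **H1**, the choice $P'=\Pi_x$ allows $\varepsilon(x)=\mathrm d_{\rm TV}(P_x,\Pi_x)$, however slowly the chain mixes. The choice $P'=P_x$ removes total variation altogether. The bound on $Q$ transfers the size results below to the calibrated set, with the corresponding shift in $\alpha$.

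### Size

We first describe the competitors.

**Definition.** A *$T$-call scheme* consists of a rooted tree with at most $T$ edges and a measurable acceptance rule. Both may be random, independently of the candidate $y$. The root receives the label $y$, and each child receives an independent draw from the sampler at its parent's label. The rule sees the labelled tree and accepts or rejects $y$.

Let $\phi^K(y)$ be the acceptance probability when the sampler is $K$. The scheme is *$\alpha$-valid* if $P(\phi^{K'})\ge1-\alpha$ for every law $P$ and every $P$-reversible kernel $K'$.

This class contains the serial and parallel tests, tests on general trees, and their repeated or averaged versions. The rule need not use ranks. It may be arbitrarily expensive and designed with full knowledge of $\Pi$ and $K$. What is required is that its validity follow from reversibility of the sampler.

**Theorem 3.3 (instance optimality).** There is a universal $c>0$ with the following property. Assume **H1**, let $0<\eta<\alpha<1$, and put $c_\eta=c\eta^2/\log(2/\eta)$. Let $\phi=\phi^K$ come from any $(\alpha-\eta)$-valid $T$-call scheme, with $T\ge1$. For every $M\ge1$ and $t\in\mathbb R$,

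$$\Pi\big(\phi_{M,\alpha}\mathbf 1_{S>t}\big)\le\Big(1-\frac\eta6\Big)\Pi\big(\phi\,\mathbf 1_{S>t}\big)+\exp\big(2-e^{c_\eta M/T}\big). \tag{3}$$

If **H2** also holds, then

$$M\ge\frac{T}{c_\eta}\log\Big(\Delta+2+\log\frac6{\eta^2}\Big)\quad\Longrightarrow\quad \nu(\phi_{M,\alpha})\le\nu(\phi). \tag{4}$$

The remainder in (3) is doubly exponentially small. For $q$-dimensional responses with polynomially bounded energy and fixed $\eta$, the overhead in (4) is $O(\log q)$, and there is no loss in volume.

When $\nu$ is a probability measure, $\nu(\phi)$ is the type II error of a test of $\Pi$ against $\nu$. Thus the serial likelihood-ratio test at level $\alpha$ is at least as powerful as every valid $T$-call test at level $\alpha-\eta$.

The proof is in Appendices A.2 and A.3. We condition a stationary path on the event that it is unfavourable to the path rank. The conditioned path defines new reversible samplers, and the competitor must be valid for them too. After localization, $T$ calls cannot separate these samplers from $K$ strongly enough for the competitor to save volume.

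No single scheme can do better than the logarithmic overhead.

**Theorem 3.4.** Fix $\alpha\in(0,1)$ and put $d=\lceil4/\alpha\rceil$. Let $T\ge32d^2$, $\Delta\ge T^2$ and $1\le M\le T\log\Delta/(128d)$. There are a finite space with counting measure $\nu$ and a law $\Pi$ satisfying **H2** such that the following holds. For every $\alpha$-valid $M$-call scheme, there are a $\Pi$-reversible kernel and an $(\alpha/2)$-valid $T$-call scheme whose expected volume is smaller by a factor of at least $(1-\alpha)e^T/18$.

The proof is in Appendix A.4. Our last comparison places no restriction on how the competitor is computed. It asks only that the competitor tolerate local errors.

**Theorem 3.5.** Assume **H1**–**H2** and let $\kappa>0$. Suppose that $\phi:\mathcal Y\to[0,1]$ is measurable and satisfies $P(\phi)\ge1-\alpha+1/M$ for every $P\ll\Pi$ with $\mathcal D(P,K)\le\kappa$. Then

$$\nu(\phi_{M,\alpha})\le\Big(1+\frac{e^{\Delta-\kappa M}}{1-\alpha}\Big)\nu(\phi).$$

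The proof is in Appendix A.5. The path set with threshold $1-\alpha$ loses at most $\eta$ in coverage under local errors up to $2\eta^2/M$. By Theorem 3.5, it is essentially no larger than any set that tolerates local errors of order $\Delta/M$.

## 4 Worked Examples

The two propositions of this section are proved in Appendix A.5.

### 4.1 Masked and score-based models

**Proposition 4.1.**

(a) Suppose $K_x$ picks one of $q$ coordinates uniformly and redraws it from a learned conditional $\pi_i(\cdot\mid y_{-i},x)$. These conditionals need not be compatible with any joint law. One may take

$$\varepsilon(x)^2=\frac M{2q}\sum_{i=1}^q\mathbb E_{P_x}\mathrm{KL}\big(P_x(\cdot\mid Y_{-i})\,\|\,\pi_i(\cdot\mid Y_{-i},x)\big).$$

(b) Suppose $P_x$ has a positive density $p_x$ on $\mathbb R^q$ with $L$-Lipschitz $\nabla\log p_x$. For a learned vector field $s_x$, let $\mathcal F(x)=\mathbb E_{P_x}|\nabla\log p_x-s_x|^2$. With $K_x(y,\cdot)=\mathcal N(y+hs_x(y),2h\,\mathrm{Id})$, one may take

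$$\varepsilon(x)^2=Mh\big(\mathcal F(x)+L^2qh\big)/4.$$

If $s_x$ is Lipschitz and $K_x$ is the exact time-$h$ Langevin kernel with drift $s_x$, one may take $\varepsilon(x)^2=Mh\mathcal F(x)/8$.

These bounds involve the excess training loss and no Poincaré or log-Sobolev constant.

For instance, take $P_x=\mathcal N(a,1)$ and $\Pi_x=(1-e^{-a})\mathcal N(-a,1)+e^{-a}\mathcal N(a,1)$, and let $s_x$ be the score of $\Pi_x$. As $a\to\infty$, the total variation error tends to one and the model's HPD region has coverage tending to zero. The two scores differ by $2a\omega(y)$, where $\omega(y)\le\min(1,e^{a-2ay})$ is the posterior weight of the left mode. Since $\omega^2\le\sqrt\omega$,

$$\mathcal F(x)\le4a^2e^{a/2-a^2/2}.$$

With the exact Langevin kernel and $Mh$ polynomial in $a$, we therefore have $\varepsilon(x)\to0$.

### 4.2 Multimodal models

**Proposition 4.2.** Assume **H1**–**H2**. Suppose that $\Pi=\sum_kp_k\Pi_k$ and that, for some $\gamma>0$ and all $g\in L^2(\Pi)$,

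$$\Pi\big(g(g-Kg)\big)\ge\gamma\sum_kp_k\mathrm{Var}_{\Pi_k}(g). \tag{5}$$

Let $0<\eta<\alpha$ and $M\ge2/\eta$. Every set $H$ with $\Pi_k(H)\ge1-\alpha+\eta$ for all $k$ satisfies

$$\nu(\phi_{M,\alpha})\le\Big(1+\frac{e^{\Delta-\gamma\eta^2M/36}}{1-\alpha}\Big)\nu(H).$$

The Dirichlet forms of random-scan Gibbs and symmetric-proposal Metropolis samplers are concave in the target law. For them, (5) holds whenever each component's own chain has spectral gap at least $\gamma$. Thus $O((1+\Delta)/(\gamma\eta^2))$ calls essentially match the union of the componentwise HPD regions, whatever the number of modes or the barriers between them. With one component, the benchmark is the usual HPD region.

## 5 Conclusion

Approximate conditional validity requires neither exact draws from a conditional model nor accuracy in total variation. A locally accurate kernel suffices. When the kernel is reversible, a single path through the candidate is the best use of it, up to a slack in the level and a necessary logarithmic factor.

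Three limits should be noted. Coverage is averaged over the auxiliary variable $Z$. Theorem 3.3 concerns trees chosen in advance, so methods that choose where to branch after seeing their draws are covered only through Theorem 3.5 or by embedding them in a larger fixed tree. Finally, the constants are not optimized, and we report no experiments.

## A Proofs and Calculations

The letter $C$ denotes universal constants. For $f:\mathcal Y\to[0,1]$ and a path $W_0,\dots,W_M$, put

$$L(f)=\frac1{M+1}\sum_{i=0}^Mf(W_i),\qquad \bar L(f)=\frac1M\sum_{i=0}^{M-1}\frac{f(W_i)+f(W_{i+1})}2 .$$

Then $|L(f)-\bar L(f)|\le1/M$.

### A.1 Proof of Theorems 3.1 and 3.2

**Lemma A.1.** Suppose $K$ is $P$-reversible and the candidate has law $P$. Then its path rank is uniform on $(0,1)$. For $A=\{S>t\}$,

$$P(\phi_{M,\alpha}\mathbf 1_A)=\mathbb E\big(L(\mathbf 1_A)-\alpha\big)_+,$$

where the expectation is over a stationary $K$-chain with marginal $P$.

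*Proof.* By reversibility, the path is a stationary chain for every value of $I$. It is therefore independent of $I$. Given the path, (2) is the randomized rank of a uniformly chosen entry, hence uniform. The entries in $A$ correspond to ranks in $(1-L(\mathbf 1_A),1)$. This interval meets $(0,1-\alpha]$ in length $(L(\mathbf 1_A)-\alpha)_+$. ∎

The $n+1$ calibration and test ranks are i.i.d., and their law has no atoms because of $U$. The usual rank argument gives Theorem 3.1.

For Theorem 3.2, let $F_x$ be the distribution function of $\lambda_{x,Y,Z}$ with $Y\sim P_x$. Fix $P'$ and a $P'$-reversible kernel $K'$. Under $(P',K')$, every call is made at a state with law $P'$. By the chain rule, the relative entropy of $(I,U,W_0,\dots,W_M)$ under $(P',K')$ with respect to $(P',K_x)$ is

$$M\int\mathrm{KL}(K'(y,\cdot)\|K_x(y,\cdot))\,P'(\mathrm dy).$$

Apply Pinsker's inequality and Lemma A.1, then replace $P'$ by $P_x$. This gives $\sup_{u\in[0,1]}|F_x(u)-u|\le\varepsilon(x)$.

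We finish as in Laplante (2026). With $F=\mathbb EF_X$, we have $|F_x-F|\le\varepsilon(x)+\bar\varepsilon$. The conditional and marginal coverages are $\mathbb EF_x(Q)$ and $\mathbb EF(Q)$, so Theorem 3.1 gives the first claim.

Let $u$ be the stated bound on $Q$. We may assume $u<1$. Since $F(u)\ge u-\bar\varepsilon$, Hoeffding's inequality shows that, with probability at least $1-\beta$, at least $(1-\alpha)n+2$ calibration ranks are at most $u$. On that event $Q\le u$. ∎

### A.2 Changes of sampler, conditioning and localization

Assume **H1** and let $\Gamma(\mathrm dy,\mathrm dy')=\Pi(\mathrm dy)K(y,\mathrm dy')$, a symmetric measure. For a bounded symmetric $h:\mathcal Y^2\to[0,\infty)$, define

$$\rho_h(y)=\int h(y,y')K(y,\mathrm dy'),\qquad \mathcal H(h)=\int h(y,y')\log\frac{h(y,y')}{\rho_h(y)}\,\mathrm d\Gamma .$$

If $\Pi(\rho_h)>0$, set

$$P_h=\frac{\rho_h\Pi}{\Pi(\rho_h)},\qquad K_h(y,\mathrm dy')=\frac{h(y,y')}{\rho_h(y)}K(y,\mathrm dy'),$$

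with $K_h=K$ where $\rho_h=0$. The joint law $P_h\otimes K_h$ is proportional to $h\Gamma$, so $K_h$ is $P_h$-reversible. Moreover,

$$\int\mathrm{KL}\big(K_h(y,\cdot)\|K(y,\cdot)\big)P_h(\mathrm dy)=\frac{\mathcal H(h)}{\Pi(\rho_h)}. \tag{6}$$

The first lemma is the only place where the competitor's validity under other samplers is used.

**Lemma A.2.** Let $\phi=\phi^K$ come from an $\alpha'$-valid $T$-call scheme. Let $A$ be measurable and $\psi=(1-\phi)\mathbf 1_A$. For every $h$ as above and every $D\ge1$,

$$\Pi\big((\psi-\alpha')\rho_h\big)\le\sqrt{T\,\mathcal H(h)\,\Pi(\rho_h)/2}, \tag{7}$$

$$\Pi\big((\psi-\alpha')\rho_h\big)\le\frac{T\,\mathcal H(h)}D+e^D\|\rho_h\|_\infty\,\Pi(\phi\mathbf 1_A). \tag{8}$$

*Proof.* We may assume $\Pi(\rho_h)>0$. Let $\phi'=\phi^{K_h}$. Let $k(y)$ be the relative entropy of the labelled tree under $K_h$ with respect to $K$, given the root label $y$.

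Under $(P_h,K_h)$, every vertex has law $P_h$, because the tree is chosen independently of the labels. The chain rule and (6) give $P_h(k)\le T\mathcal H(h)/\Pi(\rho_h)$.

Validity gives $P_h((1-\phi')\mathbf 1_A)\le\alpha'$, so

$$P_h(\psi)-\alpha'\le P_h\big((\phi'-\phi)\mathbf 1_A\big).$$

Pinsker's inequality gives $\phi'-\phi\le\sqrt{k/2}$, and Jensen's inequality then gives (7). The variational formula for relative entropy, applied to $D$ times the acceptance indicator, gives

$$D\phi'\le k+\log\big(1+(e^D-1)\phi\big)\le k+e^D\phi .$$

Integrating over $A$ against $\rho_h\Pi$ gives (8). ∎

Now let $W_0,\dots,W_M$ be a stationary $K$-chain with marginal $\Pi$. Let $B$ be an event of the path that is invariant under time reversal, with $b=\mathbb P(B)>0$. Put

$$j_i(y,y')=\mathbb P(B\mid W_i=y,W_{i+1}=y'),\qquad j=\frac1M\sum_{i=0}^{M-1}j_i,\qquad r=\rho_j .$$

We define $j_i$ everywhere by running $K$ outward from $y$ and from $y'$. Then $j_i(y,y')=j_{M-1-i}(y',y)$, so $j$ is symmetric with values in $[0,1]$. By symmetry,

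$$\Pi(fr)=\mathbb E\big[\bar L(f)\mathbf 1_B\big],\qquad\text{and in particular}\quad\Pi(r)=b. \tag{9}$$

Write

$$\Psi(v)=v\log v-v+1,\qquad \ell(t)=\log(e/t),\qquad \Lambda=\log\big(2+\log(1/b)\big).$$

Inside $\Gamma$-integrals, $r$ means $r(y)$. Integrands are set to zero where $r(y)=0$, since $j=0$ almost everywhere there.

The first bound in the next lemma is the classical conditioning estimate (compare Csiszár et al., 1987). The second uses a $\Phi$-entropy in the sense of Latała and Oleszkiewicz (2000) and Chafaï (2004), chosen to produce an iterated logarithm.

**Lemma A.3.** Let $E=r\Psi(j/r)/\ell(r)$. Then

$$\mathcal H(j)\le\frac{b\log(1/b)}M,\qquad\qquad \Gamma(E)\le\frac{4b\Lambda}M .$$

*Proof.* Let $\Phi$ be either $\Phi_1(t)=t\log t$ or $\Phi_2(t)=-\int_0^t\log\ell(u)\,\mathrm du$. The function $1/\Phi''$ equals $t$ or $t\ell(t)$, and is positive and concave on $(0,1]$. Consider the Bregman divergence

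$$d_\Phi(a,a')=\Phi(a)-\Phi(a')-\Phi'(a')(a-a')=\int_0^1(1-\theta)(a-a')^2\,\Phi''\big(a'+\theta(a-a')\big)\,\mathrm d\theta,$$

with $d_\Phi(0,0)=0$. It is jointly convex, because $(u,g)\mapsto u^2/g$ is jointly convex and nonincreasing in $g$.

Let $N_i=\mathbb P(B\mid W_0,\dots,W_i)$. By the Markov property,

$$\mathbb E\big[(N_{i+1},N_i)\mid W_i,W_{i+1}\big]=\big(j_i(W_i,W_{i+1}),\,\rho_{j_i}(W_i)\big).$$

Apply Jensen's inequality to this conditional expectation and to the average over $i$. Since $(N_i)$ is a martingale with mean $b$ and $N_M=\mathbf 1_B$,

$$\Gamma\big(d_\Phi(j,r)\big)\le\frac1M\sum_{i=0}^{M-1}\mathbb E\,d_\Phi(N_{i+1},N_i)=\frac{\mathbb E\Phi(N_M)-\mathbb E\Phi(N_0)}M\le\frac{b\Phi(1)-\Phi(b)}M .$$

For $\Phi_1$ this is the first claim. For $\Phi_2$ we have $\Phi_2(1)\le0$, and concavity of the logarithm gives

$$-\Phi_2(b)\le b\log\Big(b^{-1}\int_0^b\ell\Big)=b\Lambda.$$

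It remains to show $E\le4d_{\Phi_2}(j,r)$. With integrals over the interval between $j$ and $r$,

$$r\Psi(j/r)=\int\frac{|j-t|}t\,\mathrm dt,\qquad d_{\Phi_2}(j,r)=\int\frac{|j-t|}{t\,\ell(t)}\,\mathrm dt .$$

If $j\ge r$, then $\ell(t)\le\ell(r)$ throughout. If $j<r$, the first integrand is nondecreasing, so the upper half of the interval carries at least half of the first integral. On that half, $\ell(t)\le\ell(r/2)\le2\ell(r)$. ∎

Next we split $j$ according to the size of $\log\ell(r)$. The device is borrowed from IMS localization for Schrödinger operators (Cycon et al., 1987).

**Lemma A.4.** There are bounded symmetric functions $h_m\ge0$, $m\ge0$, whose marginals $\rho_m=\rho_{h_m}$ satisfy:

1. $\|\rho_m\|_\infty\le\exp(1-e^{m-1})$;
2. $\sum_m\rho_m\le r$ and $\Pi(r-\sum_m\rho_m)\le Cb\Lambda/M$;
3. $\sum_me^{-m}\mathcal H(h_m)\le Cb\Lambda/M$.

*Proof.* Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{m\in\mathbb Z}\chi(t-m)^2=1$. A cosine bump will do. Let $\tau=\log\ell$, which is nonnegative on $(0,1]$. Put

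$$\chi_m(y)=\chi\big(\tau(r(y))-m\big),\qquad h_m(y,y')=\chi_m(y)\chi_m(y')j(y,y'),$$

with $\chi_m=0$ where $r=0$. Primes will denote evaluation at $y'$.

Where $\chi_m>0$ we have $e^{m-1}<\ell(r)<e^{m+1}$. Since $\rho_m\le\chi_mr$ and $r=e^{1-\ell(r)}$, item 1 follows.

**Step 1: Variation of the cutoffs.** Let $G=\sum_m(\chi_m-\chi_m')^2$. We claim that

$$\Gamma(jG)\le C\,\Gamma(E). \tag{10}$$

The symmetric measure $j\Gamma$ is carried by $\{j,r,r'>0\}$. On this set, at most four terms of $G$ are nonzero, so

$$G\le C\min\{1,|\tau(r)-\tau(r')|\}^2\le C\min\{1,|\tau(r)-\tau(j)|\}^2+C\min\{1,|\tau(r')-\tau(j)|\}^2 .$$

By symmetry, the two terms have the same integral against $j\Gamma$.

Let $v=j/r$ and $\theta=|\log v|/\ell(r)$. Since $\ell(j)/\ell(r)=1\pm\theta$, we have $\min\{1,|\tau(r)-\tau(j)|\}\le2\min\{1,\theta\}$. Using $\ell\ge1$,

$$j\min\{1,\theta\}^2\le\frac{r\,v\min\{\log^2v,|\log v|\}}{\ell(r)}\le C\,\frac{r\Psi(v)}{\ell(r)}=CE .$$

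The second inequality holds because $v\min\{\log^2v,|\log v|\}/\Psi(v)$ is continuous away from $1$ and has limits $0$, $2$ and $1$ at $v=0$, $1$ and $\infty$. This proves (10).

**Step 2: Lost mass.** On $\{r,r'>0\}$ we have $\sum_m\chi_m\chi_m'=1-G/2$. Hence $\sum_m\rho_m\le r$ and

$$\Pi\Big(r-\sum_m\rho_m\Big)=\Gamma(jG)/2.$$

Item 2 follows from (10) and Lemma A.3.

**Step 3: Entropy.** Fix $y$ with $\chi_m(y)>0$. For every $a>0$,

$$\int h_m\log\frac{h_m}{\rho_m(y)}\,K(y,\mathrm dy')\le\int a\,\Psi(h_m/a)\,K(y,\mathrm dy'),$$

because the difference between the two sides is $a\Psi(\rho_m(y)/a)\ge0$. Choose $a=\chi_m^2r$. Then $h_m/a=uv$, with $u=\chi_m'/\chi_m$ and $v=j/r$. We use

$$\Psi(uv)=v\Psi(u)+u\Psi(v)+(u-1)(v-1),\qquad \Psi(u)\le(u-1)^2,\qquad\Psi(v)\ge(\sqrt v-1)^2 .$$

Put $\delta=|\chi_m'-\chi_m|\le1$. Since $|v-1|\le2\sqrt v\,|\sqrt v-1|+(\sqrt v-1)^2$, we have $\delta|v-1|\le v\delta^2+2\Psi(v)$. Therefore

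$$a\Psi(uv)\le j\delta^2+r\Psi(v)+r\delta|v-1|\le2j\delta^2+3r\Psi(v).$$

Finally, $r\Psi(v)=\ell(r)E\le e^{m+1}E$, and each $y$ has $\chi_m(y)>0$ for at most two values of $m$. Thus

$$\sum_me^{-m}\mathcal H(h_m)\le2\Gamma(jG)+6e\,\Gamma(E).$$

Item 3 follows from (10) and Lemma A.3. ∎

### A.3 Proof of Theorem 3.3

Take $c\le1/10$. If $M<3/\eta$, the remainder in (3) exceeds one, so assume $M\ge3/\eta$. Put

$$A=\{S>t\},\quad\alpha'=\alpha-\eta,\quad\psi=(1-\phi)\mathbf 1_A,\quad V=\Pi(\phi\mathbf 1_A),\quad B=\{\bar L(\psi)>\alpha'+\eta/3\}.$$

The event $B$ is invariant under time reversal. Let $b=\mathbb P(B)$.

**Step 1: Reduction to $b$.** Outside $B$,

$$L(\mathbf 1_A)-\alpha=L(\phi\mathbf 1_A)+L(\psi)-\alpha\le L(\phi\mathbf 1_A)-\eta/3\le(1-\eta/3)L(\phi\mathbf 1_A).$$

Since $\mathbb EL(\phi\mathbf 1_A)=V$, Lemma A.1 gives

$$\Pi(\phi_{M,\alpha}\mathbf 1_A)\le(1-\eta/3)V+b. \tag{11}$$

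We may assume $b>0$. Let $\zeta=T\Lambda/M$. If $\zeta>c_\eta$, then $b\le\exp(2-e^{c_\eta M/T})$, and (3) follows. It remains to show that $\zeta\le c_\eta$ implies $b\le\eta V/6$.

**Step 2: Localization.** By (9) and item 2 of Lemma A.4,

$$\frac{\eta b}3\le\Pi\big((\psi-\alpha')r\big)\le\sum_{m\ge0}\Pi\big((\psi-\alpha')\rho_m\big)+Cb\zeta . \tag{12}$$

Let $m_0\ge2$ be the least integer with $\sum_{m\ge m_0}\exp(1-e^{m-1}/2)\le\eta^2/36$. Then $e^{m_0}\le C\log(2/\eta)$.

**Step 3: The terms $m<m_0$.** Apply (7) and the Cauchy–Schwarz inequality. By items 2 and 3 of Lemma A.4, these terms sum to at most

$$\Big(T\sum_{m<m_0}\mathcal H(h_m)\Big)^{1/2}\Big(\sum_m\Pi(\rho_m)\Big)^{1/2}\le Cb\sqrt{\zeta\log(2/\eta)} .$$

**Step 4: The terms $m\ge m_0$.** Apply (8) with $D=e^{m-1}/2\ge1$. By items 1 and 3, these terms sum to at most

$$2eT\sum_me^{-m}\mathcal H(h_m)+V\sum_{m\ge m_0}\exp(1-e^{m-1}/2)\le Cb\zeta+\frac{\eta^2V}{36}.$$

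**Step 5: Combination.** Inequality (12) becomes

$$\frac{\eta b}3\le Cb\Big(\zeta+\sqrt{\zeta\log(2/\eta)}\Big)+\frac{\eta^2V}{36}.$$

For a sufficiently small universal $c$, the condition $\zeta\le c_\eta$ makes the first term on the right at most $\eta b/6$. Hence $b\le\eta V/6$, and (11) gives (3).

**Step 6: Volume.** Under **H2**, let $w=1/\pi$. For any $f:\mathcal Y\to[0,1]$,

$$\nu(f)=\int_0^{\sup w}\Pi(f\mathbf 1_{w>u})\,\mathrm du, \tag{13}$$

and each set $\{w>u\}$ has the form $\{S>t\}$. Integrating (3) gives

$$\nu(\phi_{M,\alpha})\le(1-\eta/6)\nu(\phi)+(\sup w)\exp(2-e^{c_\eta M/T}).$$

Validity at $(\Pi,K)$ gives $\nu(\phi)\ge(1-\alpha')\inf w\ge\eta e^{-\Delta}\sup w$. The condition in (4) therefore bounds the last term by $\eta\nu(\phi)/6$. ∎

### A.4 Proof of Theorem 3.4

**Step 1: The chain.** Put $k=\lfloor T/(16d)\rfloor\ge T/(32d)$ and $J=M+d$. For $0\le i\le J$, let

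$$a_i=T(1+1/k)^i,\qquad F_i=\lceil e^{a_i}\rceil.$$

Set $F_{-1}=F_{J+1}=0$. Define $\mu_i=F_{i-1}+F_i$ for $0\le i\le J+1$, and $\Omega=\sum_{i>M}\mu_i$. Fix an integer $N\ge4M^2/(1-\alpha)$.

The space has levels $0,\dots,J+1$. A level $i\le M$ contains $N\Omega\mu_i$ states of weight $1$. A level $i>M$ contains $N\mu_i$ states of weight $\Omega$. Let $\Pi$ be proportional to these weights, and let $A$ be the union of levels $0,\dots,M$.

From level $i$, the chain moves to level $i+1$ with probability $F_i/\mu_i$ and to level $i-1$ otherwise. It lands uniformly within the new level. This kernel is $\Pi$-reversible.

The energy range is

$$\log\Omega\le\log(4(d+1))+a_J\le2Te^{(M+d)/k}\le2eT\Delta^{1/4}\le2e\Delta^{3/4}\le\Delta .$$

Permuting the states of $A$ changes the kernel and the levels but leaves $\Pi$ unchanged.

**Step 2: A scheme that knows the levels.** A trial runs two independent paths of length $d$ from $y$. It succeeds if all $2d$ new states have a strictly higher level than $y$. Run $8k$ independent trials, and reject $y$ if at least half succeed. This uses $16kd\le T$ calls.

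Under any reversible pair, a trial is a window of a stationary sequence. Strict minima of such windows are at least $d+1$ positions apart, so a trial succeeds with probability at most $1/(d+1)$. By Markov's inequality, the rejection probability is at most $2/(d+1)\le\alpha/2$. The scheme is therefore $(\alpha/2)$-valid.

Now run it on the chain of Step 1, from a level $i\le M$. At each level between $i$ and $J$, a downward move has probability at most $2e^{-a_i/(2k)}$. A trial thus fails with probability at most $4d\,e^{-a_i/(2k)}$. The acceptance probability is at most

$$2^{8k}\big(4d\,e^{-a_i/(2k)}\big)^{4k}=(16d)^{4k}e^{-2a_i}\le e^{T-2a_i}.$$

We have $\mu_i\le4e^{a_i}$ and $a_i\ge T+i$. Hence the expected number of accepted states in $A$ is at most $4N\Omega\sum_{i\ge0}e^{-i}\le8N\Omega$. There are $N\Omega$ states outside $A$, so the expected volume is at most $9N\Omega$.

**Step 3: Any fixed scheme.** Fix an $\alpha$-valid $M$-call scheme. Permute $A$ uniformly at random and start from a uniform state of level $0$. All labels in the tree lie in $A$.

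Except with probability $M^2/N$, the labels are distinct. Given the tree and this event, they form a uniform sample without replacement from $A$. The labelled tree is therefore within total variation $2M^2/N$ of one with independent uniform labels in $A$.

The latter tree comes from a reversible pair, so it is accepted with probability at least $1-\alpha$. Consequently, for some permutation, the scheme accepts on average at least a fraction $(1-\alpha)/2$ of level $0$. Its expected volume is at least $(1-\alpha)N\Omega e^T/2$. Comparing with the scheme of Step 2 for that permutation completes the proof. ∎

### A.5 Proof of Theorem 3.5 and of the propositions

**Theorem 3.5.** Let $B=\{\bar L(1-\phi)>\alpha-1/M\}$ and $b=\mathbb P(B)$. If $b>0$, then (9) shows that $P_j=r\Pi/b$ satisfies $P_j(1-\phi)>\alpha-1/M$. The hypothesis on $\phi$, together with (6) and Lemma A.3, gives

$$\kappa<\mathcal D(P_j,K)\le\mathcal H(j)/b\le\log(1/b)/M .$$

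Thus $b\le e^{-\kappa M}$.

Outside $B$, every set $A$ satisfies $L(\mathbf 1_A)-\alpha\le L(\phi\mathbf 1_A)$. By Lemma A.1,

$$\Pi(\phi_{M,\alpha}\mathbf 1_{S>t})\le\Pi(\phi\mathbf 1_{S>t})+e^{-\kappa M}.$$

Integrate using (13). Since $\mathcal D(\Pi,K)=0$, we have $\Pi(\phi)\ge1-\alpha$, and so $\sup w\le e^\Delta\nu(\phi)/(1-\alpha)$. ∎

**Proposition 4.1.** Take $P'=P_x$ in Theorem 3.2.

For (a), let $K'$ be the random-scan Gibbs kernel of $P_x$. It is $P_x$-reversible. Convexity of relative entropy in the choice of coordinate gives the bound.

For (b), let $K'$ be the time-$h$ kernel of $\mathrm dW_t=\nabla\log p_x(W_t)\,\mathrm dt+\sqrt2\,\mathrm d\beta_t$, where $\beta$ is a Brownian motion. This kernel is $P_x$-reversible. Start the diffusion from $P_x$. The spectral theorem gives

$$\mathbb E\big(f(W_t)-f(W_0)\big)^2\le2t\,P_x(|\nabla f|^2).$$

Applied to truncated coordinates, this yields $\mathbb E|W_t-W_0|^2\le2qt$. By Girsanov's theorem, used as in Dalalyan (2017),

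$$\mathcal D(P_x,K_x)\le\frac14\int_0^h\mathbb E\big|\nabla\log p_x(W_t)-s_x(W_0)\big|^2\mathrm dt\le\frac{h\mathcal F(x)}2+\frac{L^2qh^2}2 .$$

For the exact kernel, $s_x(W_0)$ is replaced by $s_x(W_t)$, and the bound is $h\mathcal F(x)/4$. ∎

**Proposition 4.2.** Put $\kappa=\gamma\eta^2/36$. Let $P=g^2\Pi$, with $g\ge0$, satisfy $\mathcal D(P,K)\le\kappa$.

For a $P$-reversible $K'$, the symmetric measure $P\otimes K'$ has the same relative entropy with respect to $g(y)^2\Gamma$ and to $g(y')^2\Gamma$. By Jensen's inequality, the average of these two entropies is at least

$$-\log\Pi(gKg)\ge\Pi(g(g-Kg)).$$

Hence (5) gives $\sum_kp_k\mathrm{Var}_{\Pi_k}(g)\le\eta^2/36$. By Minkowski's inequality,

$$\sqrt{P(H^c)}\le\Big(\sum_kp_k\Pi_k(g)^2\,\Pi_k(H^c)\Big)^{1/2}+\frac\eta6\le\sqrt{\alpha-\eta}+\frac\eta6 .$$

Therefore $P(H^c)\le\alpha-\eta/2\le\alpha-1/M$. Apply Theorem 3.5 with $\phi=\mathbf 1_H$. ∎
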